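# Polynomially Many Imputations Suffice: Certifying Whole Retrieval Answers up to Any Fixed Margin under Window-Minimum Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A query with missing values has a continuum of completions, and each may rank a gallery differently. Under window-minimum distances the order of two candidates can be certified exactly, but pairwise verdicts determine neither the possible nearest neighbours nor whether a predicted label can change. We treat all candidates at once. Let the query lie in a box, and let the gallery hold $N$ complete series, with integer-coded bounds and entries. For every fixed $\varepsilon>0$ and every band width, a deterministic polynomial-time algorithm lists completions such that every completion is matched by a listed one on all $N$ distances simultaneously, with relative error $\varepsilon$. Distances are floored at a quarter of a code unit, which changes no ranking. The list yields top-$k$ candidate sets, vote certificates and forecast intervals that are sound, and complete up to a factor $1+3\varepsilon$ in distance. Its length is $N^{O(1/\varepsilon^2)}$ times a logarithmic factor, and this exponent has the optimal order. The margin cannot be removed unless P = NP, since deciding whether a candidate is a possible nearest neighbour is NP-hard at every positive band width. The algorithm comes from a theorem on dynamic programmes with unboundedly many objectives, which also gives approximation schemes for Closest String and Farthest String inside a context-free language.

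**Index Terms.** similarity search, missing values, certain answers, dynamic programming, approximation schemes

## I. Introduction

An operator who searches an archive with an incomplete day of sensor readings receives a list of similar days, a label voted by those days, or a forecast averaged over them. Each of these outputs depends on the distances to the whole archive, and all the distances move together when the gaps are filled differently.

Shen [1] showed how to certify one comparison. Given bounds on the missing values, an interval dynamic programme decides whether one candidate is closer than another under every completion, for any window-minimum distance. The candidate sets and label certificates built from these verdicts are sound but incomplete, because a candidate can lose under every completion without losing to the same rival each time. Inspecting a few completions has the opposite defect. It sees whole answers, but the experiments in [1] show that it issues false certificates.

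This paper asks whether a short list of completions can stand in for all of them. We show that such a list can be computed in polynomial time, for any fixed relative margin and any complete, integer-coded gallery. The difficulty is the number of objectives. A dynamic programme that tracks $N$ rounded distances has exponentially many states, and one that compresses them loses accuracy at every merge. We instead reduce a problem with $N$ objectives to polynomially many problems with $\sqrt N$ objectives, and recurse. The paper makes three contributions.

- **Whole answers in polynomial time.** For series of length $n$ with codes in $\{0,\dots,V\}$, we compute $N^{O(1/\varepsilon^2)}\log(nV)$ completions that reproduce the floored distances of every completion with relative error $\varepsilon$. The time is $2^{\mathrm{poly}(1/\varepsilon)}N^{O(1/\varepsilon^4)}(n\log V)^{O(1)}$ (Theorem 11). One list serves every $k$, every labelling and every forecast target (Proposition 2).
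- **Dynamic programming with many objectives.** The underlying result (Theorem 10) applies to any programme whose subproblems occupy disjoint regions cut out by three thresholds. It extends the approximation schemes for Closest String and Farthest String to words of a context-free language (Corollary 12).
- **Limits.** The exact questions are hard as soon as windows of two slots are present. Under the Exponential Time Hypothesis (ETH) the exponent of the running time cannot be $o(1/\varepsilon)$ (Theorem 13). Lists of length $N^{\Omega(1/\varepsilon^2)}$ are sometimes necessary (Proposition 14).

## II. Related Work

**Certain answers for nearest neighbours.** The possible-world semantics comes from incomplete databases [2], and certain predictions apply it to uncertain training data [3]. For a query with unconstrained missing coordinates, label invariance is the sufficient-reason problem of Barceló et al. [4]. Under L1 it is tractable for one neighbour and coNP-complete for each fixed odd $k\ge3$. The closest work is [1]. We take from it the model, the distance family and the recursion on the position of the minimum. That recursion optimises one objective, whereas we control $N$ objectives with one completion.

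**Dynamic programmes with side constraints.** Approximate Pareto sets give approximation schemes when the number of objectives is fixed [5]. For arbitrarily many packing constraints, Bamas, Li and Rohwedder [6] obtain violation factors of roughly $S^{\delta}\,\mathrm{polylog}\,S$ in time $S^{O(1/\delta)}$ on instances of size $S$. Our guarantee is incomparable with theirs. It is two-sided and arbitrarily accurate, but the error is measured against the size of the solution plus the size of the constraint. For distances this is enough to give a factor $1\pm\varepsilon$.

**String selection.** Closest String and Farthest String have approximation schemes [7], [8], [9], which use the freedom to choose each letter separately. We borrow from this literature the use of an input string as an anchor. Our hardness proof adapts the encoding of cliques by short codewords due to Cygan et al. [10].

**Sketches and reweighting.** Alon and Klartag [11] showed that the inner products of a unit vector with $N$ fixed unit vectors have $N^{O(1/\varepsilon^2)}$ patterns at precision $\varepsilon$, and that this is tight. The mere existence of a short list is essentially a consequence of that bound, and Proposition 14 follows their lower-bound argument. Our contribution is to find the list. We also use the perceptron argument [12], Blackwell's steering argument [13], $\varepsilon$-nets [14], Clarkson's reweighting [15] and threshold decomposition [16]. To our knowledge the recursion on the number of objectives in Lemma 9 is new.

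## III. Problem and Guarantees

### A. Setting

The query is a box $\mathcal Q=\prod_{t=1}^n[\ell_t,u_t]$, and its real points are the completions. The gallery $\mathcal G$ has $N\ge2$ complete series. All bounds and gallery entries are integers in $\{0,\dots,V\}$, where $V\ge2$.

For a band width $\tau$, let $\mathcal W$ be the set of windows $(i,j)$ with $1\le i\le j\le n$ and $j-i\le\tau$. Put $w=|\mathcal W|$ and $m_x(i,j)=\min_{i\le t\le j}x_t$. We use the distance of [1] without its normalising factor,

$$d(x,a)=\sum_{(i,j)\in\mathcal W}|m_x(i,j)-m_a(i,j)|.$$

This is a metric, and it is at least the L1 distance.

Write $\bar d=\max\{d,1/4\}$. If $d(x,a)\le 1/4$ for a candidate $a$, then every different integer series is at distance at least $3/4$ from $x$. Hence $d$ and $\bar d$ rank the gallery identically, ties included. Some floor is needed, since completions can approach a candidate arbitrarily closely.

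### B. Guarantees

**Definition 1 (Cover).** A finite set $\mathcal C\subseteq\mathcal Q$ is an *$\varepsilon$-cover* if for every $x\in\mathcal Q$ some $x'\in\mathcal C$ satisfies

$$|\bar d(x',b)-\bar d(x,b)|\le\varepsilon\,\bar d(x,b)\qquad\text{for all }b\in\mathcal G.$$

Fix $1\le k\le N$. A *$\lambda$-answer at $x$* is a set $A$ of $k$ candidates with $\bar d(x,a)\le\lambda\,\bar d(x,b)$ whenever $a\in A$ and $b\notin A$. The $1$-answers are the top-$k$ sets.

**Proposition 2 (What a cover certifies).** *Let $\mathcal C$ be an $\varepsilon$-cover with $\varepsilon\le1/3$, and let $\lambda=1+3\varepsilon$. The following can be computed in time polynomial in the sizes of $\mathcal C$ and of the input.*

1. *A candidate set that contains every top-$k$ set of every completion. Each member comes with a completion at which it belongs to a $\lambda$-answer.*
2. *For a given label, either a certificate that it strictly wins the vote of every top-$k$ set of every completion, or a completion with a $\lambda$-answer in which it does not.*
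3. *For numerical targets attached to the candidates, an interval that contains the mean target of every top-$k$ set of every completion. Both ends are attained by $\lambda$-answers.*

*Proof.* Since $(1+\varepsilon)/(1-\varepsilon)\le\lambda$, every top-$k$ set of every completion is a $\lambda$-answer at some $x'\in\mathcal C$. Fix $x'$ and let $\theta$ be one of its $N$ floored distances. Call $b$ forced if $\lambda\bar d(x',b)<\theta$ and barred if $\bar d(x',b)>\theta$. The $\lambda$-answers at $x'$ are exactly the $k$-sets that, for some such $\theta$, contain all forced candidates and no barred one. An additive score can therefore be maximised over them by filling the remaining places greedily.

For item 1 use the indicator of each candidate as the score. For item 2 give $+1$ to each rival label in turn and $-1$ to the given label. For item 3 use the target and its negative. ∎

**Example.** Let $\tau\ge1$ and $x=(2,t,0,0)$ with $t\in[0,2]$. Take $a=(0,2,0,1)$, $b_0=(0,1,0,1)$ and $b_1=(1,2,0,2)$. Then

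$$d(x,a)=5,\qquad d(x,b_0)=4+2(t-1)^+,\qquad d(x,b_1)=4+2(1-t)^+.$$

The candidate $a$ is always 25 percent farther than the nearest one, yet it beats each rival at some completion. Pairwise certificates cannot discard $a$, and they cannot certify a label shared only by $b_0$ and $b_1$. Proposition 2 does both when $\varepsilon<1/12$.

## IV. Dynamic Programming with Many Objectives

This section does not refer to time series. Solutions are subsets of a ground set, and each objective is the size of the intersection with a given set. Table I lists the notation.

**Table I. Notation for Section IV**

| Symbol | Meaning |
|---|---|
| $\Omega$, $S$ | ground set and size of the programme |
| $f$, $Z(f)$, $\lvert f\rvert$, $R(f)$ | fragment, its output, mass and region |
| $\mathcal T$, $f[T]$ | family of tests and the count $\lvert Z(f)\cap T\rvert$ |
| $P$, $q$, $\eta$ | bound on the number of tests, cutting parameter, accuracy |

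### A. Programmes and tables

**Definition 3 (Programme).** A programme has a finite ground set $\Omega$, three chains of subsets of $\Omega$ under inclusion, states and rules.

- Each state $\sigma$ has a *region* $R_\sigma$, given as the intersection of one member of each chain.
- Each rule has a head state $\sigma$, at most two child states and an *output*. The output and the regions of the children are pairwise disjoint subsets of $R_\sigma$.
- Children precede heads in a fixed order of the states.

A *fragment* is a nonempty rooted tree of rules in which each child slot is filled by a rule with the matching head, except for at most one slot, the *hole*. The programme has size $S$ if $S$ bounds $|\Omega|$, the lengths of the chains, the numbers of states and rules, and the number of rules in any fragment.

The outputs of the rules in a fragment $f$ are disjoint. Their union is $Z(f)$, and the *mass* of $f$ is $|f|=|Z(f)|$. The region $R(f)$ is the region of the root minus the region of the hole, if there is one. It contains $Z(f)$.

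The *signature* of $f$ consists of its root state, its hole state if any, and its mass. There are $S^{O(1)}$ signatures. Fragments with the same signature have the same region and can replace each other inside a larger fragment.

A *test* is a set $T\subseteq\Omega$, and we write $f[T]=|Z(f)\cap T|$. Families of tests may have repeated members. Two fragments are *$\eta$-close* on a family $\mathcal T$ if they have the same signature and

$$|f[T]-f'[T]|\le\eta\,(|f|+|T|)\qquad\text{for all }T\in\mathcal T. \tag{1}$$

An *$\eta$-table* for $\mathcal T$ is a set of fragments that contains an $\eta$-close fragment for every fragment of the programme.

In the lemmas below, $P$ and $q$ are positive integers and $\mathcal T$ has at most $P$ tests.

### B. Sketching, cutting and assembling

For $y\in\mathbb R^\Omega$ write $y(T)=\sum_{c\in T}y_c$.

**Lemma 4 (Sketches).** *Let $0<\gamma\le1$, and let $Y$ be the set of sums of at most $1/\gamma^2$ vectors $\pm\gamma\mathbf 1_T$ with $T\in\mathcal T$. Then $|Y|\le(2P+1)^{1/\gamma^2}$. For every $Z\subseteq\Omega$ one can compute, in time polynomial in $S$, $P$ and $1/\gamma$, a vector $y\in Y$ with*

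$$\bigl||Z\cap T|-y(T)\bigr|\le\gamma(|Z|+|T|)\qquad\text{for all }T\in\mathcal T.$$

*Proof.* Start from $y=0$. While some test violates the inequality, take the first such $T$ and add $\gamma\mathbf 1_T$ with the sign of $|Z\cap T|-y(T)$. Each step lowers $\|\mathbf 1_Z-y\|_2^2$ by at least

$$2\gamma^2(|Z|+|T|)-\gamma^2|T|\ge2\gamma^2|Z|.$$

The initial value is $|Z|$, and no step occurs if $Z$ is empty. So there are at most $1/\gamma^2$ steps. ∎

We call $y$ the *$\gamma$-sketch* of $Z$, or of a fragment with output $Z$. Fragments with equal signatures and equal $\gamma$-sketches are $2\gamma$-close.

**Lemma 5 (Cutting).** *Every fragment $f$ can be cut into at most $2q$ single rules and at most $4q$ fragments, called pieces. Each piece has mass at most $|f|/q$, and the regions of the pieces are pairwise disjoint.*

*Proof.* Visit the rules from the leaves upwards. Mark a rule if the mass of its subtree, omitting the subtrees of rules already marked, exceeds $|f|/q$. Fewer than $q$ rules are marked. Also mark the rule that carries the hole, if any, and then close the marked set under lowest common ancestors. At most $2q-1$ rules are now marked, and removing them leaves at most $4q$ components.

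Each component has mass at most $|f|/q$, because its top rule was not marked in the first pass. At most one marked rule hangs directly below a component, since two such rules would have their lowest common ancestor inside it. No component carries the original hole. Thus each component is a fragment.

Two components either lie below different slots of some rule, or one lies below the hole of the other. In both cases their regions are disjoint. ∎

**Lemma 6 (Assembly).** *Given a pool of $p$ fragments, one can compute in time $(p+1)(2P+1)^{O(q^4)}S^{O(1)}$ a set of at most $(2P+1)^{O(q^4)}S^{O(1)}$ fragments with the following property. If a fragment $g$ can be cut into at most $2q$ single rules and at most $4q$ members of the pool, then the set contains a fragment $(1/q)$-close to $g$ on $\mathcal T$.*

*Proof.* Put $\gamma=1/(24q^2)$. The key of a fragment is its signature together with its $\gamma$-sketch. Keep a dictionary that stores the first fragment offered for each key. Offer it every member of the pool. Then, until no new key appears, offer every fragment obtained in one of two ways:

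- by placing a stored fragment in the hole of a stored fragment;
- by taking a rule and placing stored fragments in any of its slots, so that at most one hole remains in total.

There are $(2P+1)^{O(q^4)}S^{O(1)}$ keys, which gives the bounds on size and time.

Call the rules and pool members into which $g$ is cut its parts. Suppose that a part and everything below it comprise $j$ parts. We claim that some stored fragment has the signature of this subtree and agrees with its count on each $T$ up to $4\gamma j(|g|+|T|)$.

By induction, take stored substitutes for the subtrees directly below the part. If the part is a pool member, replace it by the stored fragment with its key. Join these, and replace the result by the stored fragment with its key. Counts add under joining, and each of the at most two new replacements changes a count by at most $2\gamma(|g|+|T|)$. This proves the claim. At the root $j\le6q$, and $24q\gamma=1/q$. ∎

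### C. Few tests

**Lemma 7 (Base case).** *For $0<\eta\le1$, an $\eta$-table for $\mathcal T$ can be computed in time $2^{\mathrm{poly}(P/\eta)}S^{O(1)}$.*

*Proof.* Put $q=\lceil8P/\eta^2\rceil$. For each direction $\beta\in\{-q,\dots,q\}^{\mathcal T}$ and each realisable signature, find a fragment that minimises $\sum_T\beta_Tf[T]$. This objective is additive over rules. It can therefore be minimised in polynomial time by recursion on the root rule, the location of the hole and the division of the mass. Apply Lemma 6 to the pool of all these minimisers.

Let $f$ have mass $\mu$, and cut it by Lemma 5 into pieces of masses $\mu_j\le\mu/q$. We replace the pieces one at a time by pool members with the same signatures. If $\mu=0$, any such replacement is exact. Otherwise let $z\in\mathbb R^{\mathcal T}$ be the change in the counts so far. Replacing piece $j$ changes each count by at most $\mu_j$, so $|z_T|\le\mu$ throughout.

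Choose $\beta$ with $|z_T-\beta_T\mu/q|\le\mu/(2q)$ for all $T$, and replace the next piece by the minimiser for $\beta$. The resulting change $\Delta$ satisfies $\langle\beta,\Delta\rangle\le0$. Hence

$$\|z+\Delta\|_2^2\le\|z\|_2^2+\frac{P\mu\mu_j}{q}+P\mu_j^2\le\|z\|_2^2+\frac{2P\mu\mu_j}{q}.$$

At the end $\|z\|_2\le\mu\sqrt{2P/q}\le\eta\mu/2$. Assembly adds $1/q\le\eta/2$ to the error in (1). ∎

### D. From $P$ tests to $\sqrt P$ tests

The tolerance in (1) contains the term $|T|$, and we cannot afford to pay it once per piece. We therefore restrict each test to a set slightly larger than the region of the piece. It is essential that the number of these sets does not depend on $S$.

**Lemma 8 (Masks).** *One can compute, in time polynomial in $P$, $q$ and $S$, at most $2(24q^2P+1)^6$ subsets of $\Omega$, called masks, such that the region $R$ of every fragment lies in a mask $U$ with*

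$$|T\cap U|\le|T\cap R|+\frac{|T|}{4q^2}\qquad\text{for all }T\in\mathcal T.$$

*Proof.* Define $\nu(X)=\sum_T|X\cap T|/|T|$, summing over the nonempty tests. Then $\nu(\Omega)\le P$. Group the members $X$ of each chain by the value of $\lfloor24q^2\nu(X)\rfloor$. Each chain has at most $24q^2P+1$ groups, and the smallest and largest members of a group differ in measure by less than $1/(24q^2)$.

Replace each of the three sets that define $R_\sigma$ by the smallest member of its group to obtain $R_\sigma^-$, and by the largest to obtain $R_\sigma^+$. Then $R_\sigma^-\subseteq R_\sigma\subseteq R_\sigma^+$ and $\nu(R_\sigma^+\setminus R_\sigma^-)\le1/(8q^2)$.

For root $\sigma$ and hole $\sigma'$ take $U=R_\sigma^+\setminus R_{\sigma'}^-$. Without a hole take $U=R_\sigma^+$. In both cases $R\subseteq U$ and $\nu(U\setminus R)\le1/(4q^2)$, which gives the inequality. A mask is determined by three or six groups. ∎

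The next lemma is the central step. Each piece is replaced by a fragment that is only required to be accurate on a small sample of the tests. The replacement may fail on other tests, but the samples are chosen so that no test suffers more than four failures.

**Lemma 9 (Square-root step).** *There is an absolute constant $c\ge2$ with the following property. Let $0<\eta\le1$, and let $P\ge(cq)^{24}$ be a fourth power. In time $P^{O(q^3)}S^{O(1)}$ one can construct $P^{O(q^3)}$ families of at most $\sqrt P$ tests each. If a pool contains an $\eta$-table for each of these families, then Lemma 6 turns it into an $(\eta+14/q)$-table for $\mathcal T$.*

*Proof.* **Failure sets.** For a mask $U$, let $Y_U$ be the set of Lemma 4 for the tests $T\cap U$, $T\in\mathcal T$, with $\gamma=1/q$. For $y,y'\in Y_U$ and $\mu\in\{0,\dots,S\}$ put

$$F(U,y,y',\mu)=\bigl\{T\in\mathcal T:\ |y(T\cap U)-y'(T\cap U)|>(\eta+2/q)(\mu+|T\cap U|)\bigr\}.$$

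Let $\mathcal F$ be the collection of these sets. For fixed $U,y,y'$ the set shrinks as $\mu$ grows, so it takes at most $P+1$ values. Therefore $|\mathcal F|\le P^{O(q^2)}$, independently of $S$.

**Samples.** A *history* $H$ is a sequence of at most $4q$ members of $\mathcal F$. Put $\rho=P^{1/4}$. Under $H$, a test that belongs to $s$ terms of the sequence has weight $(1+\rho)^s$. Call $F\in\mathcal F$ *heavy* if it carries more than a fraction $1/(4q\rho)$ of the total weight.

By averaging, for any nonempty collection of heavy sets some test lies in more than a fraction $1/(4q\rho)$ of them. Greedy selection therefore gives a subfamily $\mathcal T_H\subseteq\mathcal T$ that meets every heavy set and has size at most

$$4q\rho\ln|\mathcal F|+1=O(q^3P^{1/4}\ln P).$$

Since $\ln P\le8P^{1/8}$ and $q^3\le P^{1/8}/c^3$, this is at most $\sqrt P$ when $c$ is large enough. The families of the lemma are

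$$\mathcal T_{H,U}=(T\cap U)_{T\in\mathcal T_H},$$

one for each history $H$ and each mask $U$. There are $P^{O(q^3)}$ of them.

**Replacing the pieces.** Cut a fragment $f$ by Lemma 5. Let its pieces $f_j$ have masses $\mu_j$ and masks $U_j$. The regions of the at most $4q$ pieces are disjoint, so Lemma 8 gives

$$\sum_j|T\cap U_j|\le(1+1/q)|T|. \tag{2}$$

We choose replacements $f'_j$ and sets $F_j\in\mathcal F$ in order. Given $H=(F_1,\dots,F_{j-1})$, take from the pool a fragment $f'_j$ that is $\eta$-close to $f_j$ on $\mathcal T_{H,U_j}$. Both outputs lie in $U_j$, so their counts on $T$ equal their counts on $T\cap U_j$. Let $y,y'\in Y_{U_j}$ be their sketches, and set $F_j=F(U_j,y,y',\mu_j)$.

For $T\in\mathcal T_H$, closeness and the two sketch errors show that $T\notin F_j$. Thus $F_j$ misses $\mathcal T_H$ and is not heavy. Appending it to the history multiplies the total weight by at most $1+1/(4q)$. After all the replacements the total weight is therefore at most $eP$. A test in five of the sets $F_j$ would alone weigh more than $\rho^5=P^{5/4}>eP$. Hence every test lies in at most four of them.

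**The error.** If $T\notin F_j$, the definition of $F_j$ and the two sketch errors give

$$|f_j[T]-f'_j[T]|\le(\eta+4/q)(\mu_j+|T\cap U_j|).$$

If $T\in F_j$, the difference is at most $\mu_j\le|f|/q$. By (2), all the replacements together change $f[T]$ by at most

$$\bigl[(\eta+4/q)(1+1/q)+4/q\bigr](|f|+|T|)\le(\eta+13/q)(|f|+|T|).$$

The new fragment has the signature of $f$ and consists of at most $2q$ rules and $4q$ pool members. Assembly adds $1/q$. ∎

### E. The recursion

**Theorem 10 (Tables in polynomial time).** *For a programme of size $S$, a family of $N\ge2$ tests and $0<\eta\le1$, an $\eta$-table can be computed deterministically in time*

$$2^{\mathrm{poly}(1/\eta)}\,N^{O(1/\eta^4)}\,S^{O(1)}.$$

*Proof.* Let $P_0$ be the least number of the form $2^{2^h}$, with $h$ a nonnegative integer, that is at least $N$. Then $P_0\le N^2$. Put

$$P_{i+1}=\sqrt{P_i},\qquad q_i=\lceil56/\eta\rceil(i+1)^2.$$

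Let $L$ be the first index with $P_L<(cq_L)^{24}$. Then $L\le\log_2\log_2P_0$, and $P_i$ is a fourth power for $i<L$. Define

$$\eta_i=\frac\eta2+\sum_{i\le j<L}\frac{14}{q_j}\ \le\ \frac\eta2+\frac\eta4\cdot\frac{\pi^2}6\ <\ \eta.$$

Run Algorithm 1 with $i=0$.

> **Algorithm 1.** Table$(\mathcal T,i)$, for at most $P_i$ tests
>
> 1. If $i=L$, return the $(\eta/2)$-table of Lemma 7.
> 2. Construct the families of Lemma 9 with parameters $P_i$, $q_i$ and $\eta_{i+1}$.
> 3. Call Table$(\mathcal T',i+1)$ on each such family $\mathcal T'$, and pool the results.
> 4. Return the set that Lemma 6 computes from the pool, $\mathcal T$ and $q_i$.

By downward induction, a call at depth $i$ returns an $\eta_i$-table.

Since $P_i\le N^{2\cdot2^{-i}}$ and $\sum_i(i+1)^62^{-i}$ converges, the number of calls is at most

$$(L+1)\prod_{i<L}P_i^{O(q_i^3)}=N^{O(1/\eta^3)}.$$

A call at depth $L$ costs $2^{\mathrm{poly}((L+1)/\eta)}S^{O(1)}$. This is at most $2^{\mathrm{poly}(1/\eta)}NS^{O(1)}$, because $(AB)^r\le A^{2r}+B^{2r}$ and $2^{\mathrm{poly}(L)}=O(N)$.

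Since $(i+1)^82^{-i}$ is bounded, every other call returns at most $N^{O(1/\eta^4)}S^{O(1)}$ fragments, whatever the size of its pool. Its own work is at most $N^{O(1/\eta^4)}S^{O(1)}$ times one plus the size of the pool. Summing over the calls proves the bound. ∎

Each call treats all signatures together, and the number of calls does not depend on $S$. This is why a recursion of unbounded depth leaves the exponent of $S$ constant.

## V. Computing a Cover

To apply Theorem 10 we describe a completion by the set of windows and levels at which it disagrees with its nearest candidate. The tolerance in (1) then becomes a relative error by the triangle inequality.

**Theorem 11 (Covers in polynomial time).** *In the setting of Section III, for every band width and every $0<\varepsilon\le1$, an $\varepsilon$-cover with $N^{O(1/\varepsilon^2)}\log(nV)$ members can be computed deterministically in time*

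$$2^{\mathrm{poly}(1/\varepsilon)}\,N^{O(1/\varepsilon^4)}\,(n\log V)^{O(1)}.$$

*Proof.* Put $\delta=1/\lceil56/\varepsilon\rceil$. We perform the following construction for every anchor $a\in\mathcal G$ and every power of two $D$ with $1/4\le D\le2wV$, and output the union of the results.

**Rounding.** Let $h=\delta D/w$ and $M=2w/\delta$, so that $hM=2D$. For a series $x$ write $\tilde x=\lfloor x/h\rfloor$, coordinate by coordinate. Rounding down commutes with minima, so any two series satisfy

$$|d(x,b)-h\,d(\tilde x,\tilde b)|\le hw=\delta D. \tag{3}$$

Every completion rounds to an integer point of $\tilde{\mathcal Q}=\prod_t[\tilde\ell_t,\tilde u_t]$. Conversely, an integer point $z$ of $\tilde{\mathcal Q}$ is the rounding of the completion $\max\{\ell,hz\}$.

**Cells and tests.** A *cell* is a triple $(i,j,v)$ with $(i,j)\in\mathcal W$ and $v\in\mathbb Z$. For an integer series $z$, let $Z(z)$ be the set of cells at which exactly one of $v\le m_z(i,j)$ and $v\le m_{\tilde a}(i,j)$ holds. Then $|Z(z)|=d(z,\tilde a)$, and $d(z,z')$ is the size of the symmetric difference of $Z(z)$ and $Z(z')$.

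Let $\Omega$ consist of the cells with $|v-m_{\tilde a}(i,j)|\le M$. Take one test $T_b=Z(\tilde b)\cap\Omega$ for each candidate $b$. Whenever $Z(z)\subseteq\Omega$, and in particular whenever $d(z,\tilde a)\le M$,

$$d(z,\tilde b)=|Z(z)|+d(\tilde a,\tilde b)-2|Z(z)\cap T_b|. \tag{4}$$

**The programme.** Let $\Lambda$ be the set of integers within $M$ of some entry of $\tilde a$, and let $\theta_0=\min\Lambda$. The states are the triples $(l,r,\theta)$ with $1\le l\le r\le n$ and $\theta\in\Lambda$. The *cone* of a state is the set of cells with $i\ge l$, $j\le r$ and $v>\theta$. Its region is the intersection of its cone with $\Omega$. The three inequalities give the three chains.

A rule with head $(l,r,\theta)$ chooses a position $p\in[l,r]$ and a value $s\in\Lambda\cap[\tilde\ell_p,\tilde u_p]$ with $s\ge\theta$. Its children are $(l,p-1,s)$ and $(p+1,r,s)$, with empty intervals omitted. The rule *owns* the cells of the cone of its head that lie in no child's cone. These are the cells of the cone with $v\le s$ or $i\le p\le j$.

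The output of the rule consists of the owned cells at which exactly one of $v\le s$ and $v\le m_{\tilde a}(i,j)$ holds. We discard the rule if its output is not contained in $\Omega$. This can be checked in polynomial time, since the output is an interval of levels for each window. The result is a programme of size $(n/\varepsilon)^{O(1)}$.

Call a fragment *complete* if it has root $(1,n,\theta_0)$ and no hole. Such a fragment sets each coordinate once, by $z_p=s$, and so defines an integer point $z\in\tilde{\mathcal Q}$. For each of its rules, all of $z_l,\dots,z_r$ are at least $s$ and $z_p=s$. An owned cell therefore satisfies $v\le m_z(i,j)$ exactly when $v\le s$. The owned sets partition the cells with $v>\theta_0$, and no other cell belongs to $Z(z)$. Hence the output of the fragment is $Z(z)$.

Conversely, let $z\in\tilde{\mathcal Q}$ be an integer point with $d(z,\tilde a)\le M$. Its entries lie in $\Lambda$. Splitting each interval at a position of its minimum gives a complete fragment that defines $z$. None of its rules was discarded, because their outputs lie in $Z(z)\subseteq\Omega$.

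**The list.** Compute a $\delta$-table by Theorem 10. Among its complete fragments $f$ of mass at most $M$, keep one for each pair consisting of $\lfloor|f|/(\delta M)\rfloor$ and the $\delta$-sketch of $f$. For each kept fragment, with point $z$, list the completion $\max\{\ell,hz\}$. This lists at most $(1/\delta+1)(2N+1)^{1/\delta^2}$ completions for each of the $O(N\log(nV))$ pairs $(a,D)$. The bounds on size and time follow.

**Accuracy.** Let $x\in\mathcal Q$. Take its nearest candidate as $a$, and choose $D$ with $\bar d(x,a)\le D<2\bar d(x,a)$. By (3), $d(\tilde x,\tilde a)\le M$, so a complete fragment defines $\tilde x$. The table contains a $\delta$-close fragment, and some kept fragment shares its mass class and its sketch. The point $z$ of the kept fragment satisfies, for every $b$,

$$\bigl||Z(z)|-|Z(\tilde x)|\bigr|\le\delta M,\qquad\bigl||Z(z)\cap T_b|-|Z(\tilde x)\cap T_b|\bigr|\le3\delta(M+|T_b|).$$

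Since $|T_b|\le d(\tilde a,\tilde b)$, equation (4) gives

$$|d(z,\tilde b)-d(\tilde x,\tilde b)|\le7\delta M+6\delta\,d(\tilde a,\tilde b).$$

Let $x'=\max\{\ell,hz\}$. Multiplying by $h$ and using (3) three times yields

$$|d(x',b)-d(x,b)|\le22\,\delta D+6\delta\,d(a,b).$$

Because $a$ is nearest to $x$, both $D$ and $d(a,b)$ are at most $2\bar d(x,b)$. The error is thus at most $56\,\delta\,\bar d(x,b)\le\varepsilon\,\bar d(x,b)$. Passing from $d$ to $\bar d$ on the left cannot increase it. ∎

The same argument applies to strings under the Hamming distance $d_H$.

**Corollary 12 (Strings in a context-free language).** *Fix $0<\varepsilon<1$. Given a grammar in Chomsky normal form and strings $b_1,\dots,b_N$ of length $n$, one can list in polynomial time words of length $n$ of the language with the following property. For every word $x$ of length $n$ in the language, some listed $x'$ satisfies*

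$$|d_H(x',b_i)-d_H(x,b_i)|\le\varepsilon\,d_H(x,b_i)\qquad\text{for all }i.$$

*In particular, minimising $\max_id_H(x,b_i)$ and maximising $\min_id_H(x,b_i)$ over these words have polynomial-time approximation schemes.*

*Proof.* Let $\Omega$ be the set of pairs of a position and a letter. For each anchor $a$ among the $b_i$, let $Z(x)$ contain $(t,x_t)$ and $(t,a_t)$ for every $t$ with $x_t\ne a_t$. Then

$$2d_H(x,b)=|Z(x)|+|Z(b)|-2|Z(x)\cap Z(b)|.$$

A state is an interval with a nonterminal, and its region consists of the pairs whose position lies in the interval. A binary production with a split point gives a rule with empty output. A terminal production gives a rule on a single position that outputs the part of $Z(x)$ there.

Compute an $(\varepsilon/6)$-table for the tests $Z(b_i)$, and list the words of its hole-free fragments rooted at the start symbol on $[1,n]$. When $a$ is nearest to $x$, the error for $b_i$ is at most

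$$\frac\varepsilon3\bigl(d_H(x,a)+d_H(a,b_i)\bigr)\le\varepsilon\,d_H(x,b_i).\qquad∎$$

## VI. Lower Bounds

At $\tau=0$ possible nearest neighbours are easy to recognise, in line with [4]. The point of $[\ell_t,u_t]$ nearest to $a_t$ minimises $|x_t-a_t|-|x_t-b_t|$ for all $b$ at once, so one completion decides whether $a$ can be nearest. Windows of two slots already destroy this property.

We use two facts about finding a clique of size $\kappa$ in a graph with $v$ vertices. The problem is NP-hard, and under ETH it has no algorithm with running time $\phi(\kappa)v^{o(\kappa)}$ for any computable $\phi$ [17].

**Theorem 13 (A margin is necessary).** *Let $\tau$ be any fixed positive integer, or let $\tau=n-1$. The following hold even when all entries lie in $\{0,1,2\}$ and every missing slot has the interval $[0,2]$.*

1. *Deciding whether a given candidate $a$ is nearest for some completion is NP-hard. Deciding whether all nearest neighbours of all completions carry a given label is coNP-hard.*
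2. *Under ETH, no algorithm with running time $\phi(\varepsilon)(nN)^{o(1/\varepsilon)}$, for computable $\phi$, distinguishes the case that $a$ is uniquely nearest for some completion from the case that $d(x,a)>(1+\varepsilon)\min_bd(x,b)$ for all completions.*

*Proof.* All series are concatenations of blocks that end in $0$. Windows containing the last slot of a block contribute nothing, so distances add over blocks.

In a *choice block* the query is $(2,t,0)$ with $t\in[0,2]$. The neutral pattern $(0,2,0)$ contributes $4$. Pattern $0$ is $(0,1,0)$ and pattern $1$ is $(1,2,0)$. Pattern $s$ contributes $3-s+\pi_s(t)$, where

$$\pi_0(t)=2(t-1)^+,\qquad\pi_1(t)=2(1-t)^+.$$

In an *offset block* the query is $(0,0)$, and a pattern $(o,0)$ with $o\in\{0,1,2\}$ contributes $o$.

Take a clique instance with $2\le\kappa\le v$, and put $r=\lceil\log_2v\rceil$. Give the vertices binary codewords of length $16r$ at pairwise Hamming distance at least $2r$. Greedy selection finds them in polynomial time, since a ball of radius $2r$ has at most $2^{9r}$ points. Use $g=16r\kappa$ choice blocks, in $\kappa$ groups of $16r$, and $g$ offset blocks.

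The candidate $a$ is neutral in every choice block and has total offset $2r-1$. Call $s\in\{0,1\}^{32r}$ *bad* if it is at Hamming distance at least $r$ from every concatenation of the codewords of two adjacent vertices. For each pair of groups and each bad $s$, add a rival $b$ with the patterns $s$ on those groups, neutral patterns elsewhere, and total offset $\sum_p(1+s_p)\le2g$. The instance has size $v^{O(1)}$, and

$$d(x,a)=4g+2r-1,\qquad d(x,b)=4g+\sum_p\pi_{s_p}(t_p),$$

where $p$ runs over the blocks of the two groups.

If there is a clique, write its codewords into the groups, with $t=0$ for a zero and $t=2$ for a one. Every rival disagrees in at least $r$ places and has distance at least $4g+2r$. So $a$ is uniquely nearest.

Suppose there is no clique. Given a completion, read a one from each choice block with $t\ge1$ and a zero from the others. If no pair of groups spelled a bad string, each group would be at distance less than $r$ from a unique codeword, and the corresponding vertices would be pairwise adjacent. Some pair therefore spells a bad string, and its rival has distance exactly $4g$. Thus

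$$\frac{d(x,a)}{\min_bd(x,b)}\ge1+\frac{2r-1}{64r\kappa}\ge1+\frac1{64\kappa}.$$

Item 1 follows, with one label for $a$ and another for all rivals. Item 2 follows with $\varepsilon=1/(65\kappa)$. ∎

**Proposition 14 (Size of covers).** *For every $0<\varepsilon\le1/16$ and all sufficiently large $N$, there is an instance with entries in $\{0,1\}$ and $n=O(\varepsilon^{-2}\log N)$ on which every $\varepsilon$-cover has $N^{\Omega(1/\varepsilon^2)}$ members, at every band width.*

*Proof.* Use $g=\lfloor\ln N/(128\varepsilon^2)\rfloor$ blocks $(t,0)$ with $t\in[0,1]$. Give each candidate an independent uniform bit in the first slot of each block. On binary completions, $d$ is the Hamming distance. Greedy selection gives $2^{\Omega(g)}$ binary completions at pairwise distance at least $g/4$.

For two of them at distance $h$, the difference of their distances to a random candidate is a sum of $h$ independent signs. Choose an integer $s\in(3\varepsilon g,4\varepsilon g]$ with the parity of $h$, and note that $s\le h$. By the entropy estimate for binomial coefficients, the sum equals $s$ with probability at least

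$$\frac{e^{-s^2/h}}{h+1}\ge\frac{e^{-64\varepsilon^2g}}{g+1}\ge\frac{N^{-1/2}}{g+1}.$$

For large $N$ we have $4^g\exp(-\sqrt N/(g+1))<1$. So some gallery separates every pair by more than $3\varepsilon g$ in at least one distance. Two completions matched by the same member of a cover differ by at most $2\varepsilon g+1/4\le3\varepsilon g$ in every distance. Each selected completion therefore needs its own member. ∎

## VII. Limitations and Conclusion

For a complete, integer-coded gallery and any fixed relative margin, polynomially many completions represent the whole uncertainty box under window-minimum distances, and they can be found in polynomial time. They certify candidate sets, votes and forecasts up to that margin. At positive band width the exact nearest-neighbour and label questions are NP-hard and coNP-hard, although every pairwise comparison is tractable [1].

The result is theoretical. Its constants are far too large for direct use, and we report no experiments. The exponent $O(1/\varepsilon^4)$ exceeds the lower bounds, which have order $1/\varepsilon^2$ for listing a cover and $1/\varepsilon$ for a single decision. The margin is relative, so it is uninformative when the box contains completions at which all candidates are nearly equidistant. A complete gallery is needed for covers, because $N$ incomplete candidates can vary their distances independently and produce $2^N$ well-separated profiles. Future work includes the optimal exponent, a practical version of the recursion, and nearest-neighbour certificates for incomplete galleries that do not pass through a cover.
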